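\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\rr}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\par\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{The Minimal Energy of Domain Aiming at a Small Ball\\ for Linear Systems with Nondegenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A domain aiming controller has to bring a stochastic system to a target before a deadline with a prescribed probability. For every controllable linear system of dimension $n\ge2$ with nondegenerate additive noise, the least expected energy needed to reach a ball of radius $\delta\to0$ around the origin is determined up to constant factors. The lower bound covers all adapted controls and all initial values outside an explicit proper subspace. It is attained by a smooth, time-invariant, nonlinear state feedback. The rate is an explicit function of the ranks of the Kalman matrices. For single-input systems of dimension $2$, $3$, $4$ and $5$ it is $\log\log(1/\delta)$, $(\log(1/\delta))^{25/7}$, $\delta^{-21/8}$ and $\delta^{-156/37}$, respectively. Both bounds are proved by constructing Lyapunov functions.
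\end{abstract}

\section{Introduction}

Throughout, $W$ is a standard multidimensional Brownian motion on a filtered probability space with the usual properties. We write $|x|$ for the Euclidean norm and $A^T$ for the transpose of $A$. The notation $a\lesssim b$ means $a\le Kb$ for a constant $K$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The letters $K$ and $c$ denote positive constants that may change from line to line and never depend on the radius of the target.

The object of study is the linear controlled stochastic system
\begin{equation}\label{sys}
dX(t)=(AX(t)+Bu(t))\,dt+C\,dW_t,\qquad X(0)=x_0\in\rr^n,
\end{equation}
under the following standing assumption.
\begin{itemize}
\item[(A)] $n\ge2$, the pair $(A,B)$ is controllable, and $Q=CC^T$ is positive definite.
\end{itemize}
A {\sl control} is any progressively measurable process $u$ with locally square integrable paths. Let $\tau_\delta=\inf\{t\ge0:|X(t)|\le\delta\}$ be the residence time outside the ball of radius $\delta$. Fix $T>0$ and $0<p<1$. We call $u$ an {\sl aiming control} if $\PP(\tau_\delta\le T)\ge p$, and we put
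$$
\mathcal E(u)=\EE\int_0^{\tau_\delta\wedge T}|u(t)|^2dt,\qquad
J(\delta)=\inf\{\mathcal E(u):u\text{ is an aiming control}\}.
$$

Domain aiming was formulated by Yin, Ding and Khoo \cite{YDK}, with interception as a motivating example. Their method is to bound $\EE\tau_\delta$ by a Lyapunov function. For (\ref{sys}) with $B$ square and invertible, their Theorem 4.2 provides a linear aiming feedback. Its gain, and hence its energy, is at least of order $\delta^{-2}$. This leaves two questions: how far can that cost be reduced, and what happens when there are fewer inputs than states?

We answer both questions under (A). We show that $J(\delta)\asymp\psi(\delta)$ as $\delta\to0$ for every $x_0$ outside a proper subspace, where $\psi$ is the explicit function (\ref{psi}). The upper bound comes from a Lyapunov estimate of $\EE\tau_\delta$. Thus the method of \cite{YDK} is optimal up to constants, once it is supplied with the right non-quadratic function.

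The form of $\psi$ has the following heuristic explanation, which is not used in the proofs. Consider a coordinate that is separated from the actuated ones by $j$ integrations. Cancelling the noise that it accumulates in time $s^2$ costs about $s^{-4j}$. As the state approaches the target, the controller must therefore abandon the coordinates one block at a time, starting with the most remote. The abandoned coordinates move like a Brownian motion and may reach the target by chance. Since the hitting time is free, failed attempts can be repeated. Balancing the number of attempts against their cost at each change of regime produces a product formula for the exponent.

Earlier work on related questions is of three kinds. The first concerns feasibility. Controllability under additive noise was studied by Zabczyk \cite{Zab}. Barbu and Tubaro \cite{BT} hit a point with high probability when the system is fully actuated and the noise vanishes at that point. L\"u and Wang \cite{LW} classify controllability under multiplicative noise and bound the cost of null controls. The second kind concerns energy at a fixed terminal time. It includes Seidman's theorem \cite{Sei} on fast controls without noise, which underlies the cost $s^{-4j}$ above, and steering to a Gaussian law \cite{CGP} or to a half-space \cite{And}. The third kind, and the closest to this paper, concerns exit and homing problems in which $BB^T$ is proportional to $Q$. There the logarithmic transformation \cite{Fle,Whi} reduces the problem to the uncontrolled process. This classical idea accounts for the case $\operatorname{rank}B=n$ of our result and for Step 3 in the proof of Theorem \ref{low}. For $\operatorname{rank}B<n$ we know of no earlier determination of the order of $J(\delta)$. The aiming control of Meerkov and Runolfsson \cite{MR} is a different problem, namely keeping the state inside a domain under small noise.

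Section 2 defines the rate and reduces the system to a normal form. Section 3 proves the lower bound. Section 4 constructs the feedback and gives examples. Section 5 concludes.

\section{The rate function and a normal form}

Let $d_0=n$ and
$$
d_j=n-\operatorname{rank}(B\,|\,AB\,|\cdots|\,A^{j-1}B),\qquad j\ge1.
$$
By (A) there is a $k\ge0$ with $d_0>d_1>\dots>d_k>d_{k+1}=0$. Let $j_*$ be the largest $j$ with $d_j\ge4j+2$; it exists because $n\ge2$. The system is called {\sl critical} if $d_{j_*}=4j_*+2$. Define
\begin{equation}\label{theta}
\theta_j=1-\prod_{i=j}^k\frac{4i+2-d_i}{4i+2-d_{i+1}}\in(0,1),\qquad j_*<j\le k.
\end{equation}
Put $\theta_{k+1}=0$, and put $\theta_{j_*}=1$ in the critical case. Let $g_d(\delta)=\int_\delta^1s^{1-d}ds$. This has order $1$, $\log(1/\delta)$ or $\delta^{2-d}$ according as $d=1$, $d=2$ or $d\ge3$.

\begin{definition}
The rate function of the pair $(A,B)$ is
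\begin{equation}\label{psi}
\psi(\delta)=\psi_*(\delta)+\sum_{j_*<j\le k}g_{d_j}(\delta)^{1/\theta_j},
\end{equation}
where
$$
\psi_*(\delta)=\begin{cases}
\delta^{-4j_*},& j_*\ge1,\ \text{not critical},\\
\delta^{-4j_*}/\log(1/\delta),& j_*\ge1,\ \text{critical},\\
\log(1/\delta),& j_*=0,\ \text{not critical }(n\ge3),\\
\log\log(1/\delta),& j_*=0,\ \text{critical }(n=2).
\end{cases}
$$
\end{definition}

Both bounds use the same radii. For $j_*<j\le k$, and also for $j=j_*$ in the critical case, set
$$
t_j=\frac{1-\theta_{j+1}}{4j+2-d_{j+1}}>0,\qquad r_j=E^{-t_j},
$$
where $E>1$ is an energy level. By (\ref{theta}), whenever the radii involved are defined,
\begin{equation}\label{radii}
E=r_k^{-4k-2},\qquad E^{1-\theta_j}=r_j^{\,d_j-4j-2}=r_{j-1}^{\,d_j-4j+2},\qquad r_{j-1}<r_j .
\end{equation}

By Brunovsk\'y's theorem \cite{Bru}, a linear change of state and a substitution $u=L_1x+L_2v$, with $BL_2$ injective and $\operatorname{Im}BL_2=\operatorname{Im}B$, turn a controllable system into chains of integrators. We group the coordinates by their distance from the input and keep the names $A,B,u$. Then $x=(x_{(0)},\dots,x_{(k)})$ with $x_{(i)}\in\rr^{d_i-d_{i+1}}$, and
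\begin{equation}\label{nf}
(Ax+Bu)_{(0)}=u,\qquad (Ax+Bu)_{(i)}=\Pi_ix_{(i-1)},\quad 1\le i\le k,
\end{equation}
where each $\Pi_i$ is a coordinate projection with $\Pi_i\Pi_i^T=I$. The numbers $d_j$ are unchanged and $Q$ remains positive definite.

It suffices to prove our theorems for (\ref{nf}). Indeed, every old input determines a new input with the same drift and conversely, with $|v|\lesssim|u|+|x|$ and $|u|\lesssim|v|+|x|$, respectively. In either description, variation of constants gives, for every stopping time $\tau$,
\begin{equation}\label{state}
\EE\int_0^{\tau\wedge T}|X|^2dt\lesssim1+\EE\int_0^{\tau\wedge T}|u|^2dt .
\end{equation}
The image of the target lies between two balls with radii of order $\delta$. Finally, $\psi(\delta)\to\infty$ and $\psi(c\delta)\asymp\psi(\delta)$. In all proofs we therefore assume (\ref{nf}).

Let $\pi_jx=(x_{(j)},\dots,x_{(k)})\in\rr^{d_j}$, $Q_j=\pi_jQ\pi_j^T$ and $|y|_j^2=y^TQ_j^{-1}y$. The kernel of $\pi_j$ is $\operatorname{Im}(B|\cdots|A^{j-1}B)$. From $|y|_j=\min\{|x|_0:\pi_jx=y\}$ and (\ref{nf}) we get
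\begin{equation}\label{proj}
|\pi_{j+1}x|_{j+1}\le|\pi_jx|_j,\qquad \|\pi_je^{Ah}B\|\lesssim h^j\quad(0<h\le1).
\end{equation}
The generator and the Hamiltonian are
$$
\LL^uf=(Ax+Bu)\cdot\nabla f+\tfrac12\tr(Q\nabla^2f),\qquad
\HH f=\max_u\big(\LL^uf-|u|^2\big)=\LL^0f+\tfrac14|B^T\nabla f|^2 .
$$
On functions of $y=\pi_jx$, the second order part of $\LL^u$ is $\frac12\Delta$, where $\Delta$ is the Laplacian of the norm $|\cdot|_j$. If $d=d_j$, $\rho=(|y|_j^2+r^2)^{1/2}$ and $G=G(\rho)$ satisfies $G'(\rho)=-\rho^{1-d}\phi(\rho)$, then
\begin{equation}\label{lap}
\nabla G=-\rho^{-d}\phi\,y,\qquad \Delta G=-\rho^{-d-2}\big(d\,r^2\phi+|y|_j^2\,\rho\phi'\big).
\end{equation}

\section{Lower bounds for the energy}

The power lower bounds all come from the following inequality. Its Lyapunov function is a mixture of Gaussians in $\pi_je^{Ah}x$, the quantity known in guidance as the zero-effort miss. The number of blocks taken into account depends on the look-ahead time $h$.

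\begin{lemma}\label{key}
Suppose that $\pi_kx_0\ne0$. There are $c>0$ and $h_*\in(0,1)$ with the following property. Let $\delta^2<h_1\le h_*$, let $j(\cdot):[\delta^2,h_1]\to\{0,\dots,k\}$ be nondecreasing, and put $w(h)=\exp\int_h^{h_1}\frac{d_{j(s)}}{2s}ds$. Then every aiming control satisfies
\begin{equation}\label{keyineq}
c\int_{\delta^2}^{h_1}w(h)\,dh\le T+\mathcal E(u)\int_{\delta^2}^{h_1}w(h)\,h^{2j(h)}dh .
\end{equation}
\end{lemma}

\pf We may assume $\mathcal E(u)<\infty$. Unmarked integrals are over $[\delta^2,h_1]$. Let $\mathcal I=\int wh^{2j(h)}dh$. On each maximal interval $(a,b)$ where $j(\cdot)$ has a constant value $j$, define
$$
\varepsilon(h)=h+\mathcal I^{-1}h^{j+1/2}\int_h^bw(s)s^{j-1/2}ds,
$$
and let $\mu(h)=h^{-1}\int_{\delta^2}^h\varepsilon(s)ds$. Then $\varepsilon,\mu\le2$, and Fubini's theorem gives
\begin{equation}\label{eps}
\int\mu\,\frac{dh}h\le\int\varepsilon\,\frac{dh}h\le3 .
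\end{equation}
Choose $K_1$ such that, for all $j$ and $0\le h\le1$,
$$
(1-K_1h)Q_j\le\pi_je^{Ah}Qe^{A^Th}\pi_j^T\le(1+K_1h)Q_j .
$$
Put $\sigma(h)=h(1+(K_1+1)\mu(h))$, so that $\sigma\asymp h$ and $\sigma'\ge1+K_1h+\varepsilon$. With $j=j(h)$, let
$$
\xi_h(x)=|\pi_je^{Ah}x|_j/\sqrt{\sigma(h)},\qquad \varphi_h=e^{-\xi_h^2/2}.
$$
Away from the jumps of $j(\cdot)$ we have $\partial_h\varphi_h=Ax\cdot\nabla\varphi_h+\varphi_h\xi_h^2\sigma'/(2\sigma)$. Hence
\begin{align*}
\LL^0\varphi_h-\partial_h\varphi_h
&\le\frac{\varphi_h}{2\sigma}\Big(-d_j(1-K_1h)+(1+K_1h-\sigma')\xi_h^2\Big)\\
&\le\frac{\varphi_h}h\Big(-\frac{d_j}2+K_2(\varepsilon+\mu)-c\,\varepsilon\xi_h^2\Big).
\end{align*}
Let $\tilde w(h)=w(h)\exp\big(-(K_2+1)\int_h^{h_1}(\varepsilon+\mu)\,ds/s\big)$. By (\ref{eps}), $cw\le\tilde w\le w$, and the last display gives
$$
\tilde w\,\LL^0\varphi_h\le\partial_h(\tilde w\varphi_h)-c\,w\varphi_h(1+\xi_h^2)\,\varepsilon/h .
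$$
Now set
$$
V(x)=\int\tilde w(h)\varphi_h(x)\,dh,\qquad D(x)=\int w\varphi_h(1+\xi_h^2)\,\varepsilon\,\frac{dh}h .
$$
By (\ref{proj}), $h\mapsto\varphi_h(x)$ can only jump upwards. Since $\tilde w(h_1)=1$, integration in $h$ yields $\LL^0V\le1-cD$.

By (\ref{proj}) again, $|B^T\nabla V|\lesssim\int wh^{j(h)-1/2}\xi_h\varphi_h\,dh$. On each interval $(a,b)$, write the square of this integral as twice the integral over $h<s$, and use $\xi_s\varphi_s\le1$. This gives
$$
\Big(\int_a^bwh^{j-1/2}\xi_h\varphi_h\,dh\Big)^2
\le2\int_a^bwh^{j-1/2}\xi_h\varphi_h\int_h^bw(s)s^{j-1/2}ds\,dh\le\mathcal ID .
$$
There are at most $k+1$ intervals, so $|B^T\nabla V|^2\lesssim\mathcal ID$. Consequently
$$
\LL^uV\le1-cD+K|u|\sqrt{\mathcal ID}\le1+K\mathcal I|u|^2 .
$$
As $V$ and $\nabla V$ are bounded, It\^o's formula gives
$$
\EE V(X(\tau_\delta\wedge T))\le V(x_0)+T+K\mathcal I\,\mathcal E(u).
$$
For $|x|\le\delta$ we have $\xi_h(x)\lesssim1$. So the left side is at least $pc_1\int w$, with $c_1>0$ independent of $h_*$. For small $h$ we have $\xi_h(x_0)^2\ge|\pi_ke^{Ah}x_0|_k^2/\sigma\gtrsim1/h$. Thus $V(x_0)\le e^{-c/h_*}\int w\le\frac12pc_1\int w$ if $h_*$ is small, and (\ref{keyineq}) follows.\epf

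\begin{theorem}\label{low}
Assume {\rm(A)}, and let $x_0\notin\operatorname{Im}(B|AB|\cdots|A^{k-1}B)$; for $k=0$ this means $x_0\neq0$. There is $c>0$, depending on $A,B,C,T,p,x_0$, such that $J(\delta)\ge c\,\psi(\delta)$ for all sufficiently small $\delta$.
\end{theorem}

\pf Let $u$ be an aiming control. It suffices to bound $\mathcal E(u)$ from below by each unbounded term of (\ref{psi}).

{\sl Step 1: a term with $j_*<j\le k$ and $d_j\ge2$.} Define $E$ by $E^{\theta_j}=g_{d_j}(\delta)/\Lambda$, where $\Lambda\ge1$ is a constant to be chosen. Then $E\to\infty$, so $h_1=r_k^2\le h_*$ for small $\delta$. Let $j(h)=j$ on $(0,r_j^2]$, and let $j(h)=i$ on $(r_{i-1}^2,r_i^2]$ for $j<i\le k$. By (\ref{radii}), on the interval where $j(h)=i$,
$$
w(h)=E^{-\theta_i}h^{-d_i/2},\qquad w(h)h^{2i}=\frac1{Eh}\Big(\frac h{r_i^2}\Big)^{(4i+2-d_i)/2}.
$$
Since $d_i\le4i+1$, it follows that $\int_0^{h_1}wh^{2j(h)}dh\le2(k+1)/E$.

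Extend $w$ by $1$ to $[h_1,1]$. Then $w(h)h^{d_j/2}$ is nondecreasing on $(0,1]$, so
$$
\int_{\delta^2}^1w\,dh\ge E^{-\theta_j}\int_{\delta^2}^1h^{-d_j/2}dh=2\Lambda .
$$
Therefore $\delta^2<h_1$ and $\int_{\delta^2}^{h_1}w\,dh\ge2\Lambda-1$. Choose $\Lambda$ so that the left side of (\ref{keyineq}) exceeds $T+1$. We obtain $\mathcal E(u)\gtrsim E\asymp g_{d_j}(\delta)^{1/\theta_j}$.

{\sl Step 2: the term $\psi_*$ for $j_*\ge1$.} Take $h_1=h_*$ and $j(\cdot)\equiv j_*$, and write $d=d_{j_*}$. The integral on the left of (\ref{keyineq}) has order $\delta^{2-d}$. The one on the right has order $\log(1/\delta)$ in the critical case and $\delta^{4j_*+2-d}$ otherwise. Hence $\mathcal E(u)\gtrsim\psi_*(\delta)$.

{\sl Step 3: the term $\psi_*$ for $j_*=0$.} Let $\chi\ge0$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\rho^2=|x|_0^2+\delta^2$ and $Y=1+\int_\rho^\infty s^{1-n}\chi(s)ds$. By (\ref{lap}), $\Delta Y\le K$. The nonnegative function $V=\log Y$ therefore satisfies
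$$
\LL^uV\le K+(Ax+Bu)\cdot\nabla V-\tfrac12\nabla V^TQ\nabla V\le K(1+|x|^2+|u|^2).
$$
On the target, $V\ge\log g_n(\delta)-K$, whereas $V(x_0)\le K$. It\^o's formula and (\ref{state}) give $\psi_*(\delta)\asymp\log g_n(\delta)\lesssim1+\mathcal E(u)$.\epf

\begin{remark}
Some restriction on $x_0$ is necessary. If $x_0=Bv$, the control $u=-v/h$ on $[0,h]$, with $h=c\delta^2$ and $c$ small, is an aiming control of energy $O(\delta^{-2})$. This is much less than $\psi(\delta)\asymp\delta^{-21/8}$ for a single-input system with $n=4$.
\end{remark}

\section{Domain aiming control with minimal energy}

We look for a function $F$ with $\HH F>E$ outside the target and with $\sup F-F(x_0)$ small compared with $E$. It will be built as a maximum of smooth functions, by shrinking in stages the set where the inequality may fail. For $0<r\le1$ and $S>0$, let
$$
N_{r,S}(x)=\sum_{i=0}^k\frac{|x_{(i)}|^2}{r^2+Sr^{4i+2}},\qquad\text{so that}\qquad
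Sr^{-2}N_{r,S}(x)=\sum_{i=0}^k\frac{|x_{(i)}|^2}{r^4/S+r^{4i+4}} .
$$
A member of an indexed family of functions is {\sl active} at $x$ if it attains the maximum of the family at $x$. The {\sl height} of the family is the supremum of this maximum over $\rr^n$.

\begin{definition}
Fix $E>1$. A finite family of smooth functions is an $(r,S)$-certificate with constant $\bar K$ if $E\le\bar KSr^{-2}$ and the following hold.
\begin{itemize}
\item[\rm(C1)] If $f$ is active at $x$ and $N_{r,S}(x)\ge\bar K$, then $\HH f(x)>E$.
\item[\rm(C2)] If $f$ is active at $x$, then $\LL^uf(x)\ge-\bar K\big(Sr^{-2}(1+N_{r,S}(x))+|u|^2\big)$ for all $u$.
\item[\rm(C3)] Outside a compact set only one member $f_\infty$ is active, and it is a strictly concave quadratic polynomial.
\end{itemize}
\end{definition}

In the four lemmas below, constants and smallness thresholds depend only on the system and on the constants $\bar K$, $K_0$ in the hypotheses. They do not depend on $E,r,R,S$ or $\bar h$. This applies also to the constants of the certificates produced. The rescalings used in Lemmas \ref{start} and \ref{step} are the usual ones of high-gain design \cite{Kha}.

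\begin{lemma}\label{start}
If $0<R^2\le\bar h\le1$ and $E\le R^{-4k-2}$, there is an $(R,R^{-4k})$-certificate with $f_\infty(x)\ge-K\bar h^{-2k-1}|x|^2$ and with height at most $K\big(E\bar h+R^{-4k}+g_{4k+2}(R)\big)$.
\end{lemma}

\pf Choose $L$ and $P>0$ with $P(A+BL)+(A+BL)^TP=-I-L^TL$. For $h\le1$ put $\zeta_{(i)}=h^{-i-1/2}x_{(i)}$ and $\Psi_h(x)=\zeta^TP\zeta$. Under the input $u=h^{-1/2}L\zeta$ the drift of $\zeta$ is $h^{-1}(A+BL)\zeta$. This gives the first of the bounds
\begin{equation}\label{quad}
\HH(-\Psi_h)\ge\frac{|\zeta|^2}h-Kh^{-2k-1},\qquad
|\LL^u\Psi_h|\lesssim\frac{|\zeta|^2}h+h^{-2k-1}+|u|^2 ;
\end{equation}
the second holds for every $u$ by direct differentiation. Fix $b>1$ so large that $\Psi_{bh}\le\frac12\Psi_h$. Let $h_l=b^lR^2$, and let $m$ be the last index with $h_m\le\bar h$. Define
$$
f_l=-\Psi_{h_l}+M\sum_{i=l+1}^m\big(h_i^{-2k}+Eh_i\big),\qquad 0\le l\le m .
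$$
If $f_l$ is active and $l\ge1$, then $f_l\ge f_{l-1}$. Hence $\Psi_{h_l}\gtrsim\Psi_{h_{l-1}}\ge M(h_l^{-2k}+Eh_l)$, and (\ref{quad}) gives $\HH f_l>E$ when $M$ is a large constant. For $h=R^2$ we have $|\zeta|^2/h\asymp R^{-4k-2}N_{R,R^{-4k}}$, which gives (C1) for $f_0$. The second bound in (\ref{quad}) decreases in $h$, which gives (C2). Property (C3) holds with $f_\infty=f_m$, and the height is $f_0(0)$.\epf

To pass from a radius $R$ to a radius $r\le R$, fix $j\le k$ and write $d=d_j$, $y=\pi_jx$ and $\rho=(|y|_j^2+r^2)^{1/2}$. Inner products and derivatives in $y$ refer to $|\cdot|_j$. Let $e\in\rr^d$ be a unit vector lying in the block $x_{(j)}$. We consider two cases.
\begin{itemize}
\item[(I)] $j\ge1$ and $d\le4j+1$; if $d=4j-2$ we also require $\log(R/r)\le R^{-4}$. Put
$$
a=R^{d-4j-2},\qquad S=ar^{2-d}+r^{4-4j},\qquad \Theta=a\,g_d(r)+g_{4j-2}(r).
$$
\item[(II)] $d=4j+2$. Put $S=\Theta=r^{-4j}/(1+\log(R/r))$ if $j\ge1$. Put $S=1$ and $\Theta=\log(2+\log(R/r))$ if $j=0$.
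\end{itemize}
In both cases $S\lesssim\Theta$ when $R\le1/2$.

\begin{lemma}\label{profile}
Let $K_0\ge1$ and $R'=4K_0R$, with $R$ small. In cases {\rm(I)} and {\rm(II)} there are smooth functions $G(y)$ and $\beta(y)$ such that $G\lesssim\Theta$ everywhere, $G\gtrsim R^{-4j}$ for $R\le\rho\le K_0R$, and $G<0$ for $\rho>R'$. Moreover, on $\{\rho\le R'\}$ there is a function $\omega>0$ with
\begin{gather}
\tfrac12\Delta G+\beta\,e\cdot\nabla G\ge\omega-KSr^{-2}\mathbf 1_{\{\rho\le K_1r\}},\label{p1}\\
R^{-4j-2}+\rho^{2-4j}\lesssim\omega\lesssim\min(\rho^{-4j-2},Sr^{-2}),\label{p2}\\
|\nabla G|\lesssim\min\big(\rho^{-2j}\sqrt\omega,\ R^2\omega/\rho\big),\qquad
\rho^l|\nabla^l\beta|\lesssim\rho^{2j}\sqrt\omega\quad(l=0,1,2),\label{p3}
\end{gather}
where $K_1$ is a constant.
\end{lemma}

\pf {\sl Case} (I). For $\rho\le R'$ let
$$
\varpi(\rho)=a\Big(\frac r\rho+\frac\rho R\Big)+\rho^{d+2-4j},\qquad
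\phi(\rho)=a+\int_\rho^{R'}\varpi(s)\frac{ds}s ,
$$
and continue $\phi$ beyond $R'$ as a smooth positive function. Take
$$
G=\int_\rho^{R'}s^{1-d}\phi(s)\,ds,\qquad\beta=0,\qquad\omega=\tfrac14\rho^{-d}\varpi .
$$
On $[r,R']$ we have $a\le\phi\lesssim a+\rho^{d+2-4j}$; the extra requirement is used here when $d=4j-2$. This gives the three bounds on $G$. It also gives $(r/\rho)\phi\lesssim\varpi$, so by (\ref{lap})
$$
\tfrac12\Delta G=\rho^{-d}\varpi\,\big(\tfrac12+O(r/\rho)\big).
$$
Next,
$$
a\rho^{1-d}/R+\rho^{2-4j}\lesssim\omega\lesssim a\rho^{-d}+\rho^{2-4j},\qquad
|\nabla G|\lesssim a\rho^{1-d}+\rho^{3-4j}.
$$
Together with $a\rho^{4j+2-d}=(\rho/R)^{4j+2-d}\lesssim\rho/R$, these estimates give (\ref{p2}) and (\ref{p3}). Then (\ref{p1}) follows for large $K_1$.

{\sl Case} (II). For a large constant $\ell$, let $\phi(\rho)=1/(\ell+\log(R'/\rho))$ for $\rho\le R'$, so that $\rho\phi'=\phi^2$. Continue $\phi$ smoothly with values in $(0,2/\ell]$. Take $G=G_0+G_1$, where
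$$
G_0=\int_\rho^{R'/2}s^{1-d}\phi(s)\Big(1+\frac rs\Big)ds,\qquad
G_1=\phi^2\rho^{-d}\Big((e\cdot y)^2-\frac{|y|_j^2}d\Big),
$$
and take $\beta=-d\,\phi\,(e\cdot y)/\rho^2$ and $\omega=\frac14\rho^{-d}(\phi^2+\phi r/\rho)$.

We have $|G_1|\le\phi^2\rho^{2-d}$. Also $G_0\ge c\phi\rho^{2-d}$ for $\rho\le R'/4$, and $G_0\le-c(R')^{2-d}/\ell$ for $\rho\ge R'$, with $c$ depending only on $d$. For large $\ell$ this gives the lower bound on $G$ and its negativity. Integration gives $G\lesssim\Theta$; for $j\ge1$ one uses that $\phi(s)/s$ decreases.

The last factor of $G_1$ is a harmonic quadratic form $H$, and $\Delta(H|y|_j^{-d})=-2dH|y|_j^{-d-2}$. Write $\nu=(e\cdot y)^2/\rho^2$. On $\{\rho\le R'\}$, up to errors $O\big((\phi+r/\rho)\omega\big)$ with constants depending only on $d$, the three quantities
$$
\tfrac12\Delta G_0,\qquad\tfrac12\Delta G_1,\qquad\beta\,e\cdot\nabla G
$$
are equal to
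$$
\tfrac12\rho^{-d}(\phi r/\rho-\phi^2),\qquad\rho^{-d}\phi^2(1-d\,\nu),\qquad\rho^{-d}\phi^2d\,\nu ,
$$
respectively. These main terms add up to $2\omega$. The functions $\phi\rho^{-d}$ and $\phi^2\rho^{-d}$ decrease, and
$$
\rho/\phi\lesssim R,\qquad|\nabla G|\lesssim\phi\rho^{1-d},\qquad\rho^l|\nabla^l\beta|\lesssim\phi/\rho .
$$
This gives (\ref{p2}) and (\ref{p3}), and then (\ref{p1}) for large $\ell$ and $K_1$.\epf

\begin{lemma}\label{step}
In cases {\rm(I)} and {\rm(II)}, with $R$ small, every $(R,R^{-4j})$-certificate yields an $(r,S)$-certificate. The height increases by at most $K\Theta$, and $f_\infty$ is only translated by a vector of length at most $KR$.
\end{lemma}

\pf {\sl Step 1: translation.} A vector $x_*$ in the last block satisfies $Ax_*=0$, so translation by $x_*$ commutes with $\LL^u$. Translate the given family by such a vector, of length a large constant times $R$. Property (C2) persists with a larger constant. Active members now satisfy $\HH f>E$ outside the set $\mathcal X=\{N_{R,R^{-4j}}(x-x_*)<\bar K\}$. For a suitable constant $K_0$,
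\begin{equation}\label{X}
R\le\rho\le K_0R,\qquad|x_{(i)}|\lesssim R^{1-2(j-i)}\quad(i<j)\qquad\text{on }\mathcal X .
\end{equation}
Take $G,\beta,\omega$ from Lemma \ref{profile} with this $K_0$.

{\sl Step 2: a function that is positive on $\mathcal X$.} Suppose first that $j\ge1$. The vector $z=(x_{(0)},\dots,x_{(j-1)})$ obeys a controllable system $(A',B')$ of the form (\ref{nf}). Choose $L$ and $P>0$ with $P(A'+B'L)+(A'+B'L)^TP=-I$. For constants $0<\eta\le1\le\Gamma$, define
$$
\zeta_{(i)}=(\rho^2/\Gamma)^{j-1-i}x_{(i)}\quad(i<j-1),\qquad
\zeta_{(j-1)}=x_{(j-1)}-\beta\,\Pi_j^Te,
$$
$$
\Psi=\rho^{2-4j}\zeta^TP\zeta,\qquad\Phi=G-\eta\Psi,\qquad
Z=\rho^{-4j}|\zeta|^2,\qquad u_*=(\Gamma/\rho^2)^jL\zeta .
$$
Until $\eta$ and $\Gamma$ are fixed, no constant depends on them. By (\ref{p2}) and (\ref{p3}), $|\beta|\lesssim1/\rho$. So (\ref{X}) gives $|\zeta|\lesssim1/R$ and $\Psi\lesssim R^{-4j}$ on $\mathcal X$. Hence $\Phi>0$ on $\mathcal X$ if $\eta$ is small.

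We now work on the compact set $\{\Phi\ge0\}$, where $\rho\le R'$. Integrating $|\nabla G|\lesssim\rho^{-4j-1}$ along rays gives $G\lesssim\rho^{-4j}$, and so $\rho|\zeta|\lesssim\eta^{-1/2}$. By (\ref{nf}), the drift of $y$ is
$$
\pi_jAx=\beta e+O(|\zeta|+\rho)=O(\eta^{-1/2}/\rho).
$$
Let $\gamma=\rho^{2j}\sqrt\omega$; by (\ref{p2}), $\gamma\gtrsim\rho$. The map $\zeta$ is affine in $z$, and
$$
\rho|\nabla_y\zeta|+\rho^2|\nabla_y^2\zeta|\lesssim|\zeta|+\gamma,\qquad
|\nabla_z\zeta|+\rho|\nabla_y\nabla_z\zeta|\lesssim1 .
$$
There are three contributions to $\LL^{u_*}\Psi$. The drift of $z$ moves $\zeta$ with velocity $\Gamma\rho^{-2}(A'+B'L)\zeta$ and contributes exactly $-\Gamma Z$. The drift of $y$ contributes at most $K\eta^{-1/2}\rho^{-4j}|\zeta|(|\zeta|+\gamma)\le K(Z/\eta+\omega)$. The second order terms contribute at most $K(Z+\omega)$. Thus
$$
\LL^{u_*}\Psi\le-(\Gamma-K/\eta)Z+K\omega .
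$$
By (\ref{p1}) and (\ref{p3}),
\begin{equation}\label{LG}
\LL^{u_*}G\ge\omega-K\sqrt{Z\omega}-KR^2\omega-KSr^{-2}\mathbf 1_{\{\rho\le K_1r\}} .
\end{equation}
Fix $\eta$ small and then $\Gamma$ large. For small $R$ we obtain, on $\{\Phi\ge0\}$,
\begin{equation}\label{LPhi}
\LL^{u_*}\Phi\ge\tfrac12(\omega+Z)-KSr^{-2}\mathbf 1_{\{\rho\le K_1r\}},\qquad
|u_*|^2+|B^T\nabla\Phi|^2\lesssim\omega+Z .
\end{equation}
If $j=0$, take instead $\Phi=G$, $Z=0$ and $u_*=\beta e$. Then $\Phi>0$ on $\mathcal X$, and the drift of $y=x$ is $\beta e+O(\rho)$. So (\ref{LG}) and (\ref{LPhi}) hold again.

{\sl Step 3: the new family.} On $\{\rho\le R'\}$ we have $\omega+Z\asymp\omega+\sum_{i<j}\rho^{-4i-4}|x_{(i)}|^2$. Evaluating (\ref{p2}) at $y=0$ gives $S\gtrsim r^{4-4j}$ and $Sr^{-2}\gtrsim R^{-4j-2}$. Comparing coefficients, we get
\begin{gather}
R^{-4j-2}(1+N_{R,R^{-4j}})\lesssim\omega+Z\lesssim Sr^{-2}(1+N_{r,S})\qquad\text{if }\rho\le R',\label{c1}\\
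Sr^{-2}N_{r,S}\lesssim Sr^{-2}+\omega+Z\qquad\text{if }\rho\le\min(K_1r,R').\label{c2}
\end{gather}
The inequality between the two outer terms of (\ref{c1}) holds on all of $\rr^n$.

The new family consists of the functions $f$ and $f+M\Phi$, where $f$ runs over the translated family and $M$ is a large constant. If $f$ is active at $x$ in the new family, then it is active in the old one and $\Phi(x)\le0$. Hence $x\notin\mathcal X$ and $\HH f(x)>E$, and (C2) is inherited.

If $f+M\Phi$ is active at $x$, then $f$ is active in the old family and $\Phi(x)\ge0$. Property (C2) follows from (\ref{LPhi}), (\ref{c1}) and the identity $\LL^u\Phi=\LL^{u_*}\Phi+(u-u_*)\cdot B^T\nabla\Phi$. If $N_{r,S}(x)$ exceeds a large constant, then (\ref{LPhi}) and (\ref{c2}) give $\LL^{u_*}\Phi\ge\frac14(\omega+Z)$. The old (C2) and (\ref{c1}) then give
$$
\HH(f+M\Phi)\ge\LL^{u_*}f+M\LL^{u_*}\Phi-|u_*|^2\ge(M/4-K)(\omega+Z).
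$$
For large $M$ this exceeds $E$, because $E\lesssim R^{-4j-2}\lesssim\omega$. This proves (C1), and also $E\lesssim Sr^{-2}$. Finally, (C3) and the height bound hold because $\{\Phi\ge0\}$ is compact and $\Phi\le G\lesssim\Theta$.\epf

\begin{lemma}\label{finish}
Given an $(r,S)$-certificate of height $F^*$, there are a smooth, globally Lipschitz feedback $u(x)$ and a smooth function $V\ge0$ such that
\begin{equation}\label{lyap}
\LL^{u(x)}V\le-E-|u(x)|^2\quad\text{for }|x|\ge K_2r,\qquad
V(x_0)\le F^*+KS-f_\infty(x_0)+2,
\end{equation}
where $K_2$ is a constant.
\end{lemma}

\pf For $0\le h\le r^2$ let
$$
\Sigma_h=r^2e^{-Ah}e^{-A^Th}+S\int_0^he^{-As}BB^Te^{-A^Ts}ds,\qquad q_h(x)=x^T\Sigma_h^{-1}x .
$$
By scaling and controllability, $\Sigma_h$ is comparable to the block diagonal matrix with blocks $(r^2+Sh^{2i+1})I$. So $q_h\gtrsim N_{r,S}$, $q_{r^2}\asymp N_{r,S}$ and $\tr(Q\Sigma_h^{-1})\le K_3r^{-2}$. Put $u_*=-SB^T\Sigma_h^{-1}x$. From $\partial_h\Sigma_h=-A\Sigma_h-\Sigma_hA^T+SBB^T$ we get
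\begin{equation}\label{ric}
\LL^{u_*}q_h=\partial_hq_h-|u_*|^2/S+\tr(Q\Sigma_h^{-1}).
\end{equation}
Let $\Phi_h=S\big(K_4+(K_3+1)(1-h/r^2)-q_h\big)$, with $K_4$ so large that $\Phi_{r^2}>0$ on $\{N_{r,S}<\bar K\}$. Enlarge the certificate by all the functions $f+M\Phi_h$, $0\le h\le r^2$.

If an old member $f$ is still active at $x$, then $N_{r,S}(x)\ge\bar K$ and $\HH f(x)>E$. Suppose that $f+M\Phi_h$ is active at $x$. Then $f$ is active in the old family, $\Phi_h(x)\ge0$, and $h$ maximizes $\Phi_h(x)$. In particular $N_{r,S}(x)\lesssim1$. If $h=0$, then $|x|<K_2r$ for a constant $K_2$. If $h>0$, then $\partial_h\Phi_h(x)\ge0$, and (\ref{ric}) gives $\LL^{u_*}\Phi_h\ge Sr^{-2}+|u_*|^2$. By (C2), $\HH(f+M\Phi_h)>E$ when $M$ is a large constant. So all active members satisfy $\HH f>E$ on $\{|x|\ge K_2r\}$.

It remains to smooth the maximum $F$ of the enlarged family $(f_\alpha)$. Its index set is a finite union of points and compact intervals, which we equip with counting and Lebesgue measure. Let
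$$
F_\kappa=\kappa^{-1}\log\int e^{\kappa f_\alpha}d\alpha,
$$
and write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for the mean and covariance under the probability measure proportional to $e^{\kappa f_\alpha(x)}d\alpha$. Once $2\kappa Q\ge BB^T$,
$$
\HH F_\kappa=\langle\HH f_\alpha\rangle+\tr\Big(\big(\tfrac\kappa2Q-\tfrac14BB^T\big)\operatorname{Cov}(\nabla f_\alpha)\Big)\ge\langle\HH f_\alpha\rangle .
$$
Fix a compact subset of $\{|x|\ge K_2r\}$. By compactness there is $\epsilon>0$ such that $\HH f_\alpha\ge E+\epsilon$ on it wherever $f_\alpha\ge F-\epsilon$. The probability of the other indices tends to zero uniformly as $\kappa\to\infty$. Hence $\HH F_\kappa>E$ on this set for large $\kappa$. Also $F_\kappa\to F$ locally uniformly.

On a distant closed annulus only $f_\infty$ is active, and there $F_\kappa\to f_\infty$ in $C^2$. Join $F_\kappa$ to $f_\infty$ across this annulus by a fixed cutoff. For large $\kappa$ we obtain a smooth $\hat F$ with $|\hat F-F|\le1$, with $\HH\hat F>E$ for $|x|\ge K_2r$, and with $\hat F=f_\infty$ near infinity. Take $u=\frac12B^T\nabla\hat F$ and $V=\sup\hat F-\hat F$. Then $\LL^uV=-\HH\hat F-|u|^2$, and (\ref{lyap}) follows.\epf

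\begin{theorem}\label{up}
Assume {\rm(A)} and let $x_0\in\rr^n$. There is $K$, depending on $A,B,C,T,p,x_0$, such that for all sufficiently small $\delta$ some smooth, globally Lipschitz state feedback $u=u(x)$ satisfies
$$
\EE\tau_\delta\le T(1-p),\qquad\mathcal E(u)\le K\psi(\delta).
$$
This feedback is an aiming control. Consequently $J(\delta)\asymp\psi(\delta)$ for every $x_0$ as in Theorem {\rm\ref{low}}.
\end{theorem}

\pf Put $E=\Lambda\psi(\delta)$. The constants $\Lambda\ge1$ and $\bar h\le1$ will be fixed at the end, and $\delta$ is small in terms of them. Implied constants do not depend on them. Let $\theta$ be the least of $1$ and the numbers (\ref{theta}). Call a quantity {\sl negligible} if it is at most $K\Lambda^{-\theta}E$ for small $\delta$. By (\ref{psi}),
\begin{equation}\label{negl}
\psi_*(\delta)\quad\text{and}\quad E^{1-\theta_j}g_{d_j}(\delta)\ \ (j_*<j\le k)\qquad\text{are negligible.}
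\end{equation}
We construct an $(r,S)$-certificate with $r\le\delta$, with $S$ negligible, and with height at most $KE\bar h$ plus a negligible quantity.

If $j_*=k$ and the system is not critical, Lemma \ref{start} with $R=\delta$ provides it. In all other cases $r_k$ is defined, and we apply that lemma with $R=r_k$. The height is $O(E\bar h)+o(E)$, and $r_k^{-4k}=o(E)$. If $r_k\le\delta$, we are done. Otherwise we descend as follows, starting from $j=k$. Suppose that we have an $(r_j,r_j^{-4j})$-certificate with $r_j>\delta$ and with $r_j^{-4j}$ negligible.

{\sl The case $j>j_*$.} Apply case (I) of Lemma \ref{step} with $R=r_j$. Take $r=\max(r_{j-1},\delta)$ if $r_{j-1}$ is defined, and $r=\delta$ if it is not. By (\ref{radii}), $a=E^{1-\theta_j}$.

When $d_j=4j-2$ we have $R^{-4}=a$, and the extra requirement holds for small $\delta$. Indeed, for $j\ge2$ we have $d_j\ge6$ and so $E\ge1/\delta$. For $j=1$ we have $d_1=2$, so $\theta_1$ equals $1/3$ or $7/25$, and $a\ge E^{\theta_1}\ge\log(1/\delta)$.

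The term $a\,g_{d_j}(r)$ of $\Theta$ is negligible by (\ref{negl}). If $r_{j-1}$ is defined, then $d_j<4j-2$, and (\ref{radii}) gives $s^{3-4j}\le as^{1-d_j}$ for $s\ge r_{j-1}$. Hence $g_{4j-2}(r)\le a\,g_{d_j}(r)$. If $r_{j-1}$ is not defined, then $j=j_*+1$, the system is not critical, and $g_{4j-2}(\delta)\asymp\psi_*(\delta)$. In both situations $\Theta$ and $S$ are negligible. If $r=\delta$ we stop. Otherwise $r=r_{j-1}$ and $S=2r_{j-1}^{-4(j-1)}$. We absorb the factor $2$ into the constant of the certificate and continue with $j-1$.

{\sl The case $j=j_*$.} This case is reached only for a critical system. Apply case (II) with $R=r_j$ and $r=\delta$. If $j=0$, then $\Theta\lesssim\psi_*(\delta)$. Let $j\ge1$. For large $\Lambda$, the negligibility of $r_j^{-4j}=E^{4jt_j}$ forces $4jt_j<1$. If $E\ge\delta^{-4j}\log(1/\delta)$, then $\Theta\le E/\log(1/\delta)$. If not, then $r_j/\delta\ge\delta^{4jt_j-1}(\log(1/\delta))^{-t_j}$, so $\log(r_j/\delta)\gtrsim\log(1/\delta)$ and $\Theta\lesssim\psi_*(\delta)$. Thus $\Theta$ and $S$ are again negligible.

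At most $k+1$ steps were taken, so the constant of the final certificate is bounded. The function $f_\infty$ has been translated by $O(r_k)$, so $-f_\infty(x_0)=o(E)$. Lemma \ref{finish} and It\^o's formula give, for $\tau=\tau_{K_2\delta}$,
$$
E\cdot\EE\tau+\EE\int_0^\tau|u|^2dt\le V(x_0)\le K(\bar h+\Lambda^{-\theta})E .
$$
Fix $\bar h$ small and $\Lambda$ large so that the right side is at most $T(1-p)E$, and replace $\delta$ by $\delta/K_2$. This proves both bounds. Markov's inequality gives $\PP(\tau_\delta>T)\le1-p$.\epf

\begin{example}
For a controllable single-input system, $d_j=n-j$. If $n=4$, then $j_*=0$ and
$$
\theta_1=1-\frac34\cdot\frac89\cdot\frac{13}{14}=\frac8{21},
$$
so $\psi(\delta)\asymp\delta^{-21/8}$. For a point mass in $\rr^m$ with controlled acceleration and with noise in both position and velocity, $n=2m$, $k=1$ and $d_1=m$. Here $\theta_1=m/6$ for $m\le5$, and the system is critical for $m=1$ and $m=6$. Table \ref{tab} lists the resulting rates.
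\end{example}

\begin{table}[!htbp]
\caption{Order of the minimal energy, for $Q>0$ and $x_0$ as in Theorem \ref{low}}\label{tab}
\centering
\medskip
\begin{tabular}{cl|cl}
\hline
$n$ & single input & $m$ & point mass in $\rr^m$\\
\hline
2 & $\log\log(1/\delta)$ & 2 & $(\log(1/\delta))^3$\\
3 & $(\log(1/\delta))^{25/7}$ & 3 & $\delta^{-2}$\\
4 & $\delta^{-21/8}$ & 4 & $\delta^{-3}$\\
5 & $\delta^{-156/37}$ & 5 & $\delta^{-18/5}$\\
6 & $\delta^{-34/5}$ & 6 & $\delta^{-4}/\log(1/\delta)$\\
 & & $\ge7$ & $\delta^{-4}$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The controller of {\rm\cite[Theorem 4.2]{YDK}} is $u=B^{-1}(-A+D^T-\gamma I)x$ with a fixed Hurwitz matrix $D$. The condition imposed there on the gain forces $\gamma\gtrsim\delta^{-2}$. With probability near one, the state stays close to $x_0\ne0$ for a time $c/\gamma$, so the energy is at least of order $\gamma$. Under {\rm(A)} with $B$ invertible we have $k=0$, and the optimal order is $\log(1/\delta)$ for $n\ge3$ and $\log\log(1/\delta)$ for $n=2$. The theorem in {\rm\cite{YDK}} also allows degenerate noise, which is not treated here.
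\end{remark}

\section{Conclusion}

For controllable linear systems of dimension at least two with nondegenerate additive noise, and for initial values outside a proper subspace, the minimal energy of domain aiming at a small ball has the order (\ref{psi}). The noise covariance, the deadline and the required probability affect only the constants. A time-invariant feedback certified by a bound on the mean residence time attains this order, and no adapted control improves on it by more than a constant factor.

Two questions remain open. The first is whether $J(\delta)/\psi(\delta)$ converges. The second is the rate for degenerate noise, where the answer should also depend on the position of $\operatorname{Im}C$ relative to the Kalman subspaces of $(A,B)$.

\end{document}
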